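\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,booktabs,algorithm,algorithmic,hyperref}
\newcommand{\topic}[1]{\vspace{5pt}\noindent{\bf #1:}}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\MM}{\mathsf{MM}}
\newcommand{\QED}{\hfill\ensuremath{\square}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Fast Primal and Dual Projection Algorithms for\\ Linear Feasibility under Monotone Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection and rescaling algorithms compute the maximum support of a system $Ax=0$, $x\ge0$. Li, Zhang and Roos paired an algorithm that rescales the null space with one that rescales the row space, and asked for an amortized analysis. We give a new pair whose work can be amortized over a whole online sequence of instances.

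Let $A$ have at most $n$ rows and $n$ columns, and let the updates be \emph{monotone}: columns are inserted and rows deleted, or the reverse. Let $L$ be a known bound on the logarithmic condition numbers; for integer data with subdeterminants at most $\Delta$, one can take $L=O(\log(n\Delta))$. We maintain the exact maximum support with $O(nL)$ single-coordinate rescalings in total. With high probability this takes $\tO(n^{2.41}L+n^3)$ arithmetic operations. The term $n^3$ disappears if the inserted rows and columns come from a matrix given in advance. In comparison, one static solve takes about $n^\omega L$ operations. As an application, a lexicographic linear program with integer data, a bounded feasible region and up to $n$ objectives is solved exactly, with high probability, in $\tO(n^{2.41}\log(n\Delta))$ operations.
\end{abstract}

\section{Introduction}

We study the linear feasibility problem
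\begin{equation}\label{eq:P}
\text{find } x \quad\text{subject to}\quad Ax=0,\ x\ge0,\ x\ne0,
\end{equation}
and its alternative
\begin{equation}\label{eq:D}
\text{find } u \quad\text{subject to}\quad A^Tu>0 .
\end{equation}
The \emph{maximum support} $B(A)$ is the set of indices that are positive in some solution of \eqref{eq:P}. It is empty exactly when \eqref{eq:D} is feasible. After homogenization, it decides the feasibility of any linear system and identifies all its implicit equalities.

Chubanov's method \cite{Chu} and its successors \cite{DVZ,Roos,PS} alternate between two procedures. A \emph{basic procedure} (BP) runs a first-order method until it finds a solution or a cut. A \emph{main algorithm} (MA) uses the cut to rescale $A$. Li, Zhang and Roos \cite{LZR} developed a primal version, which rescales the null space, and a dual version, which rescales the row space. They observed that the two are fast on opposite kinds of instances. Their bound for an $m\times n$ matrix of bit size $L$ is $O(n^4mL)$, and they left open the amortization of work across calls of BP.

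\topic{Our Motivation}
Linear systems often come in sequences. Constraints are generated, variables are fixed, and objectives are optimized one after another. Each change may depend on the previous answer, so it has to be processed online. We ask whether the work can be amortized across the instances as well.

Call an update \emph{relaxing} if it inserts a column or deletes a row, and \emph{restricting} if it deletes a column or inserts a row. A sequence is \emph{monotone} if all its updates are of the same kind. Let $n$ bound both the number of rows and the number of columns that ever occur. Solving $n$ instances separately with the fastest interior point methods takes about $n^{\omega+1}L$ operations, where $\omega$ is the matrix multiplication exponent. Even a perfectly amortized method takes $n^3L$ operations if it makes $nL$ iterations and each multiplies a vector by a dense matrix. We know of no earlier algorithm for general matrices that goes below this bound.

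\topic{Our Contribution}
Below, $L$ is the condition parameter of Section~\ref{sec:not}, which must be given to the algorithms.
\begin{enumerate}
\item We give a BP in which every iteration except the last rescales a coordinate, and every rescaling lowers a potential by a constant. The resulting primal algorithm handles any relaxing sequence with $O(nL)$ iterations in total (Theorem~\ref{thm:primal}). The dual algorithm does the same for any restricting sequence (Theorem~\ref{thm:dual}).
\item A rescaling changes only two entries of the linear system that BP solves. This yields our main result, Theorem~\ref{thm:main}: with high probability, a monotone sequence is processed in $\tO(n^{2.41}L)$ operations, plus $\tO(n^2)$ for each inserted row or column whose entries were not given in advance. Deterministically the exponent is $2.53$.
\item We combine the two sides to handle non-monotone sequences. After $O(n^3L)$ operations of preprocessing, an update takes $O(n^2(L+\delta))$ amortized operations. Here $\delta$ is the change that the update causes in a logarithmic condition measure (Theorem~\ref{thm:pd}).
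\item We solve lexicographic linear programs with integer data over polytopes, with up to $n$ objectives, in $\tO(n^{2.41}\log(n\Delta))$ operations with high probability (Theorem~\ref{thm:lex}). The standard method solves one linear program per objective.
\end{enumerate}

\topic{Remark}
We count field operations and comparisons on real numbers, and do not analyze bit complexity. The dynamic algorithms maintain feasibility and the maximum support; they do not maintain an optimal value. Our bounds depend on the larger dimension of $A$, so they are aimed at roughly square systems. They do not improve on $n^\omega L$ for a single instance.

\topic{Organization}
Section~\ref{sec:pre} gives notation and earlier work. Sections~\ref{sec:primal} and~\ref{sec:dual} present the primal and dual algorithms, and Section~\ref{sec:fast} their fast implementation. Section~\ref{sec:pd} treats non-monotone sequences, and Section~\ref{sec:app} gives applications. Implementation details and proofs are in the appendices.

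\section{Preliminaries}\label{sec:pre}

\subsection{Classic Basic Procedures}
The perceptron, von Neumann and Dunagan--Vempala updates keep the projection matrix fixed until a cut is certified. In \cite{LZR} this takes up to $O(n^2)$ iterations per cut. A cut is a bound that holds for every solution, so it is never undone. Our BP gives up this property. It rescales coordinates in both directions, guided only by the current iterate, and a potential pays for every rescaling.

\subsection{Notations}\label{sec:not}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\1$ for the all-ones vector, and $D=\mathrm{diag}(d)$. The notation $\tO$ hides powers of $\log(nL)$. ``With high probability'' means with probability at least $1-n^{-c}$, for any fixed $c$.

The instances are $A_0,\dots,A_T\in\R^{n\times n}$, where $n\ge2$ and absent rows and columns are stored as zeros. An absent column lies trivially in $B(A_t)$, does not affect the other columns, and is not reported. A monotone sequence has $T\le2n$.

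By Farkas' lemma, each index $j$ has a \emph{certificate} of one of the following two kinds:
\[
j\in B(A):\ \ A\bar x=0,\ \bar x\ge0,\ \bar x_j=1;
\qquad
j\notin B(A):\ \ A^T\bar u\ge0,\ (A^T\bar u)_j=1 .
\]
We are given $\Gamma=2^L\ge n$ such that, for every $t$, we have $\|A_t\|\le\Gamma$ and every index has a certificate of norm at most $\Gamma$. Suppose that the matrices are integral with subdeterminants at most $\Delta\ge1$ in absolute value. Then Cramer's rule gives certificates with entries at most $\Delta$, so $L=\lceil\log_2(n\Delta)\rceil$ is valid.

Put
\[
\Lambda=32n\Gamma^2,\qquad M=\Lambda^{-1}I+\Lambda A^TA,\qquad U=2\Lambda\Gamma^2 .
\]
The eigenvalues of $M$ and $M^{-1}$ lie in $[U^{-1},U]$, and $\ln U=O(L)$. We call $(x,s)$ a \emph{balanced pair} if $x,s>0$, $s=Mx$ and $\frac12\le x_is_i\le2$ for all $i$. Such a pair reveals the maximum support.

\begin{lemma}\label{lm:support}
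Let $(x,s)$ be a balanced pair and let $\bar x$ solve \eqref{eq:P}. For any value of $\Lambda>0$ and every $j$,
\begin{equation}\label{eq:bal}
\|x\|\le\sqrt{2n\Lambda},\qquad \|Ax\|\le\sqrt{2n/\Lambda},\qquad
x_j\ge\frac{\bar x_j}{\|\bar x\|}\sqrt{\frac{\Lambda}{8n}} .
\end{equation}
The first two bounds also hold if \eqref{eq:P} is infeasible. For $\Lambda=32n\Gamma^2$, every balanced pair has $x_j\ge2$ and $s_j\le\frac14$ if $j\in B(A)$, and $x_j\le\frac14$ and $s_j\ge2$ otherwise.
\end{lemma}

For a positive definite $H$ and $y>0$, define
\[
F_H(y)=\tfrac12y^THy-\sum_i\ln y_i,\qquad \Phi(H)=\min_{y>0}F_H(y).
\]
The minimizer satisfies $y_i(Hy)_i=1$ for all $i$. We can therefore find a balanced pair by minimizing either $F_M$ over $x$ or $F_{M^{-1}}$ over $s$.

\subsection{Related Algorithms}

\topic{Static algorithms}
Interior point methods solve one instance in about $n^\omega L$ operations \cite{CLS,True}. Here $\omega<2.38$, and a recent preprint gives $\omega\le9/4$ \cite{OAI}. Khachiyan and Kalantari \cite{KK} reduced linear programming to the scaling equations $y_i(Hy)_i=1$. Updating only some scaling factors goes back to Karmarkar \cite{Kar}, and Anstreicher and Bosch \cite{AB} controlled the number of such updates through a potential function.

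\topic{Dynamic algorithms}
A cutting-plane method \cite{JLSW} can be left running while inequalities arrive, which detects infeasibility in $\tO(n^3L)$ operations. Bhattacharya, Kiss and Saranurak \cite{BKS} handle monotone updates of packing-covering programs, with polynomial dependence on the inverse accuracy. The work closest to ours concerns network flows. The papers \cite{BLS,CKLMP} charge all edge insertions to one interior point potential, and \cite{BCK} handles deletions through the dual. We use both ideas. The speed of those algorithms comes from graph data structures that are not available for general matrices.

\topic{Other ingredients}
Our BP replaces each logarithm by a local quadratic upper bound and renews these bounds separately, in the spirit of Mairal's incremental majorization-minimization \cite{Mai}. The implementation uses the dynamic matrix inverses of Sankowski \cite{San} and of van den Brand, Nanongkai and Saranurak \cite{BNS}. It detects moving coordinates with sketches over dyadic time windows, as in Dong, Lee and Ye \cite{DLY}.

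\begin{table}[h]
\centering
\caption{Total cost of $\Theta(n)$ monotone updates, with all entries given in advance.}
\vspace{1mm}
\begin{tabular}{llll}
\toprule
Algorithm & Updates & Output & Operations\\
\midrule
Re-solving with \cite{LZR} & any & maximum support & $O(n^6L)$\\
Re-solving with \cite{CLS,True} & any & maximum support & about $n^{\omega+1}L$\\
Cutting planes \cite{JLSW} & new inequalities & feasibility & $\tO(n^3L)$\\
Theorem~\ref{thm:main}, deterministic & monotone & maximum support & $O(n^{2.53}L)$\\
Theorem~\ref{thm:main}, randomized & monotone & maximum support & $\tO(n^{2.41}L)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Our Primal Algorithm}\label{sec:primal}

\subsection{Basic Procedure (BP)}
The state consists of an iterate $y>0$ and a scaling $d>0$. Write $r_i=y_i/d_i-1$. The potential is
\begin{equation}\label{eq:psi}
\Psi_H(y,d)=\tfrac12y^THy+\sum_i\bigl(-\ln d_i-r_i+r_i^2\bigr)=F_H(y)+\sum_i\varepsilon(r_i),
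\end{equation}
where $\varepsilon(r)=\ln(1+r)-r+r^2$. For fixed $d$, the first expression is a quadratic in $y$ with minimizer
\begin{equation}\label{eq:z}
z=3\,(H+2D^{-2})^{-1}D^{-1}\1 .
\end{equation}
The point $z$ is a regularized projection. Indeed, for $H=M$ and $\Lambda\to\infty$, the vector $D^{-1}z$ tends to the projection of $\frac32\1$ onto the null space of $AD$. Algorithm~\ref{alg:bp} moves toward $z$ and then rescales the coordinates that have drifted.

\begin{algorithm}[h]
\caption{Basic Procedure}\label{alg:bp}
\begin{algorithmic}[1]
\REQUIRE $H$, and $y,d>0$ with $|r_i|<1/16$ for all $i$
\REPEAT
\STATE let $z$ be given by \eqref{eq:z}, and let $p=D^{-1}(z-y)$
\STATE $\theta=1/\max\{1,\,8\|p\|_\infty\}$
\STATE $y\leftarrow y+\theta(z-y)$
\STATE choose any $J$ with $\{i:|r_i|\ge1/16\}\subseteq J\subseteq\{i:|r_i|\ge1/32\}$
\STATE $d_i\leftarrow y_i$ for each $i\in J$ \quad(one \emph{rescaling} per index)
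\UNTIL{$J=\varnothing$}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:bp}
Let $U^{-1}I\preceq H\preceq UI$. After each iteration of Algorithm~\ref{alg:bp}, we have $|r_i|<1/16$ for all $i$ and $\Psi_H\ge-\frac n2\ln U$. The iteration lowers $\Psi_H$ by at least
\[
\lambda^2+|J|/3072,\qquad\text{where }\lambda=\theta\|p\| .
\]
On return, $y=z$ and $0.9\le y_i(Hy)_i\le1.1$ for all $i$.
\end{lemma}

Note that \eqref{eq:z} does not involve $y$. A Newton system with a lazily updated Hessian still has a right-hand side that changes in every coordinate at every step. Here both sides change only where a rescaling occurs.

\subsection{Main Algorithm (MA)}
Algorithm~\ref{alg:ma} keeps the state from one instance to the next. The primal algorithm runs it with $H_t=M_t$ and reports the present columns with $d_j>1$.

\begin{algorithm}[h]
\caption{Main Algorithm}\label{alg:ma}
\begin{algorithmic}[1]
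\STATE $y=d=\1/U$; run BP with $H_0$; report the support
\FOR{$t=1,\dots,T$}
\STATE if update $t$ inserts or deletes column $j$, \emph{reset} $y_j=d_j=1/U$
\STATE run BP with $H_t$; report the support
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:relax}
Let a relaxing update change $H=M$ into $H'$, and let $y>0$ satisfy $y^THy\le2n$. For a row update, $F_{H'}(y)\le F_H(y)$. For a column update, the reset point $y'$ satisfies $F_{H'}(y')\le F_H(y)+1+2\ln U$.
\end{lemma}

\begin{theorem}\label{thm:primal}
On a relaxing sequence with known condition parameter $L$, the primal algorithm reports the maximum support after every update. The number of iterations, the number of rescalings and the sum of all $\lambda^2$ are $O(nL)$. It can be run in $O(n^3L)$ operations without fast matrix multiplication.
\end{theorem}

\section{Our Dual Algorithm}\label{sec:dual}

A restricting update can raise $F_M$ at the current point enormously, since that point need not satisfy a new equation. The row space, however, only grows. The dual algorithm therefore runs Algorithm~\ref{alg:ma} with $H_t=M_t^{-1}$ and reports the present columns with $d_j<1$. Now $y$ plays the role of $s$, and \eqref{eq:z} is a regularized projection onto the rescaled row space.

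\begin{lemma}\label{lm:restrict}
The conclusions of Lemma~\ref{lm:relax} hold for restricting updates when $H=M^{-1}$.
\end{lemma}

\begin{theorem}\label{thm:dual}
On a restricting sequence with known condition parameter $L$, the dual algorithm has all the guarantees of Theorem~\ref{thm:primal}.
\end{theorem}

\section{Our Fast Implementation}\label{sec:fast}

Both algorithms make $O(nL)$ entry changes to one linear system of order $O(n)$. They never need all of $y$. They need only the coordinates that have drifted, and the bound on $\sum\lambda^2$ limits the cost of finding these. Appendix~\ref{app:fast} turns these observations into our main result.

\begin{theorem}\label{thm:main}
Consider an online monotone sequence with at most $n$ rows and $n$ columns, and with known condition parameter $L$. Let $T'\le n$ be the number of inserted rows or columns whose entries were not given in advance. The exact maximum support can be maintained after every update
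\begin{enumerate}
\item[(a)] deterministically, in $O(n^{2.53}L+n^2T')$ operations in total;
\item[(b)] with high probability, in $\tO(n^{2.41}L+n^2T')$ operations in total.
\end{enumerate}
In both cases, each update may depend on the earlier answers.
\end{theorem}

For example, $T'=0$ for every sequence of column deletions and for every sequence of row deletions. Over $\Theta(n)$ such updates, each costs $\tO(n^{1.41}L)$ on average.

\section{Our Primal-Dual Algorithm}\label{sec:pd}

For non-monotone sequences we keep an accurately balanced pair $(x,s)$. We continue from $x$ after a relaxing update and from $s$ after a restricting one. The cost is governed by
\[
\Phi(M)=\tfrac n2-\ln\max\Bigl\{\prod_ix_i:\ x>0,\ x^TMx\le n\Bigr\}.
\]
The maximum is a regularized Euclidean analogue of the measure $\delta_\infty$ used in \cite{LZR}. In this section, $n$ only needs to bound the numbers of rows and columns present at any one time.

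\begin{theorem}\label{thm:pd}
For any online sequence of row and column updates with known condition parameter $L$, the maximum support can be maintained deterministically in
\[
O\Bigl(n^3L+n^2\sum_{t=1}^T\bigl(L+|\Phi(M_t)-\Phi(M_{t-1})|\bigr)\Bigr)
\]
operations. For a row update, the term $L$ inside the sum can be replaced by $1$.
\end{theorem}

Thus a row update that changes this measure by only a constant factor costs, after amortization, as much as one matrix-vector product.

\section{Applications}\label{sec:app}

\topic{General systems}
Write an integer system $\hat Av\le b$ as $\hat Av^+-\hat Av^-+w-bx_0=0$ with nonnegative variables. The system is feasible exactly when $x_0$ is in the maximum support. In that case, inequality $i$ is an implicit equality exactly when $w_i$ is outside the support. Inserting or deleting an inequality is a row update. Hence Theorem~\ref{thm:main} maintains feasibility and all implicit equalities under insertions only, or under deletions only. With one more inequality, it maintains whether the optimum of a linear program reaches a fixed threshold.

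\topic{Conditions on the support}
Let $\mathcal F$ be a union-closed family of index sets that contains $\varnothing$. Rules such as ``if $x_j>0$, then $x_i>0$ or $x_k>0$'' define such families. To find the largest support in $\mathcal F$ of a nonnegative null vector, repeatedly take the largest $X\in\mathcal F$ inside the current maximum support and delete the columns outside $X$. Stop when $X$ equals the maximum support. No admissible support is ever lost, so the result is correct. This pattern occurs in the reachability algorithm for continuous Petri nets \cite{FH}. For integer $A$, all rounds together take $\tO(n^{2.41}\log(n\Delta))$ operations with high probability, plus at most $n+1$ computations of $X$.

\topic{Lexicographic optimization}
The dual potential can also pay for sliding objective constraints, as in the method of centers \cite{Ren}.

\begin{theorem}\label{thm:lex}
Let $\mathcal P=\{v\in\R^n:\hat Av=b,\ v\ge0\}$ be a nonempty polytope with at most $n$ equations, and let $c_1,\dots,c_q$ be objectives, where $q\le n$. Suppose that all data are integral, and that a known $\Delta\ge1$ bounds the subdeterminants of $[\hat A\ b]$ stacked with the rows $[c_k^T\ 0]$. With high probability, an exact lexicographic minimizer of $(c_1^Tv,\dots,c_q^Tv)$ over $\mathcal P$ can be found in $\tO(n^{2.41}\log(n\Delta))$ operations.
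\end{theorem}

\section{Conclusion}

Rescaling the null space and rescaling the row space handle the two directions of monotone change. With a basic procedure that pays for each rescaling separately, a whole monotone sequence needs only $O(nL)$ entry changes in a linear system. It remains open whether the total cost can reach $n^\omega L$, and what precision the algorithms need. We have not tested them numerically.

\begin{thebibliography}{99}\small
\bibitem{Ach} D. Achlioptas. Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{J. Comput. Syst. Sci.}, 2003.
\bibitem{AB} K. Anstreicher and R. Bosch. Long steps in an $O(n^3L)$ algorithm for linear programming. \emph{Math. Program.}, 1992.
\bibitem{BKS} S. Bhattacharya, P. Kiss and T. Saranurak. Dynamic algorithms for packing-covering LPs via multiplicative weight updates. \emph{SODA}, 2023.
\bibitem{BCK} J. van den Brand, L. Chen, R. Kyng, Y. Liu, S. Meierhans, M. Probst Gutenberg and S. Sachdeva. Almost-linear time algorithms for decremental graphs: min-cost flow from duality. \emph{FOCS}, 2024.
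\bibitem{BLS} J. van den Brand, Y. Liu and A. Sidford. Dynamic maxflow via dynamic interior point methods. \emph{STOC}, 2023.
\bibitem{BNS} J. van den Brand, D. Nanongkai and T. Saranurak. Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. \emph{FOCS}, 2019.
\bibitem{CKLMP} L. Chen, R. Kyng, Y. Liu, S. Meierhans and M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow. \emph{STOC}, 2024.
\bibitem{Chu} S. Chubanov. A polynomial projection algorithm for linear feasibility problems. \emph{Math. Program.}, 2015.
\bibitem{CLS} M. Cohen, Y. T. Lee and Z. Song. Solving linear programs in the current matrix multiplication time. \emph{STOC}, 2019.
\bibitem{DVZ} D. Dadush, L. V\'egh and G. Zambelli. Rescaling algorithms for linear conic feasibility. arXiv:1611.06427.
\bibitem{DLY} S. Dong, Y. T. Lee and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth. \emph{STOC}, 2021.
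\bibitem{FH} E. Fraca and S. Haddad. Complexity analysis of continuous Petri nets. \emph{Fundam. Inform.}, 2015.
\bibitem{JLSW} H. Jiang, Y. T. Lee, Z. Song and S. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. \emph{STOC}, 2020.
\bibitem{Kar} N. Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica}, 1984.
\bibitem{KK} L. Khachiyan and B. Kalantari. Diagonal matrix scaling and linear programming. \emph{SIAM J. Optim.}, 1992.
\bibitem{LGU} F. Le Gall and F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith--Winograd tensor. \emph{SODA}, 2018.
\bibitem{LZR} Z. Li, W. Zhang and K. Roos. A fast polynomial-time primal-dual projection algorithm for linear programming. arXiv:1810.04517.
\bibitem{Mai} J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. \emph{SIAM J. Optim.}, 2015.
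\bibitem{OAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.
\bibitem{PS} J. Pe\~na and N. Soheili. Projection and rescaling algorithm for finding maximum support solutions to polyhedral conic systems. arXiv:2003.08911.
\bibitem{Ren} J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. \emph{Math. Program.}, 1988.
\bibitem{Roos} K. Roos. An improved version of Chubanov's method for solving a homogeneous feasibility problem. \emph{Optim. Methods Softw.}, 2018.
\bibitem{San} P. Sankowski. Dynamic transitive closure via dynamic matrix inverse. \emph{FOCS}, 2004.
\bibitem{True} Solving linear programs in truly matrix multiplication time. arXiv:2612.24403.
\bibitem{Vai} P. Vaidya. Speeding-up linear programming using fast matrix multiplication. \emph{FOCS}, 1989.
\end{thebibliography}

\appendix

\section{Details of the Fast Implementation}\label{app:fast}

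This appendix proves Theorem~\ref{thm:main} from Theorems~\ref{thm:primal} and~\ref{thm:dual}. Let $\MM(a,b,c)$ be the cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix. We use the following known bounds \cite{LGU,BNS}. For $g=\Theta(n^{0.551})$ and $h=\Theta(n^{0.855})$,
\begin{equation}\label{eq:mm}
gh+\frac{\MM(g,h,n)+\MM(h,g,n)}{g}+\frac{\MM(n,h,n)}{h}=O(n^{1.41}).
\end{equation}
For $g=h=\Theta(n^{0.529})$, the same expression is $O(n^{1.53})$. We use the first choice for part (b) and the second for part (a), with $g$ dividing $h$.

\subsection{One Linear System}
Write $A=R\bar AC$. The matrix $\bar A$ holds the entries known so far, and the diagonal $0/1$ matrices $R$ and $C$ mark the present rows and columns. Consider the following system in the unknowns $\xi=(\xi_0,x,s,w_1,\dots,w_4)$:
\begin{equation}\label{eq:sys}
\begin{gathered}
\xi_0=1,\quad w_1=Cx,\quad w_2=\bar Aw_1,\quad w_3=Rw_2,\quad w_4=\bar A^Tw_3,\\
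s=\Lambda^{-1}x+\Lambda Cw_4,\qquad s+2D^{-2}x=3D^{-1}\1\,\xi_0 .
\end{gathered}
\end{equation}
For the dual algorithm, exchange $x$ and $s$ in the last equation. The system forces $s=Mx$. Hence $z=x$ in the primal case and $z=s$ in the dual case.

Write the system as $S\xi=e_0$. The matrix $S$ has order $6n+1$. It is nonsingular for all $\bar A,R,C$ and $d>0$, because $H+2D^{-2}$ is positive definite. A \emph{change} modifies one entry of $d$, $R$, $C$ or $\bar A$, and so at most two entries of $S$. Apart from newly revealed rows and columns, which we treat separately, there are $O(nL)$ changes. At least one change occurs between any two iterations.

\subsection{A Sparse Representation of the Solution}
This part follows \cite{BNS}. Suppose that $S'$ and $S''=S'+E$ are nonsingular and that $E$ is supported on $K\times K$. Then
\begin{align}
S''^{-1}&=S'^{-1}-(S'^{-1})_{\cdot K}\,E_{KK}\,(S''^{-1})_{K\cdot},\label{eq:R}\\
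(S''^{-1})_{K\cdot}&=Z^{-1}(S'^{-1})_{K\cdot},\qquad Z=I+(S'^{-1})_{KK}E_{KK},\label{eq:W}
\end{align}
and $\det Z=\det S''/\det S'\ne0$.

Divide the changes into \emph{phases} of $h$ changes, and each phase into \emph{subphases} of $g$ changes. Let $S_0$ and $S_1$ be the matrices at the start of the current phase and subphase. Let $K_1$ contain the row and column indices of the changes from $S_0$ to $S_1$. Let $K_2$ contain $0$ and the indices of the changes since $S_1$. We store
\[
S_0^{-1},\qquad (S_1^{-1})_{K_1\cdot},\qquad (S_1^{-1})_{K_2K_2},
\]
and the matrix $Z^{-1}$ for the pair $(S_1,S)$ with $K=K_2$. The first inverse costs $O(n^{2.38})$ operations.

Since $S_1-S_0$ has $O(h)$ nonzeros, \eqref{eq:R} gives any entry of $S_1^{-1}$ in $O(h)$ operations. A change adds $O(g)$ entries to $(S_1^{-1})_{K_2K_2}$, at cost $O(gh)$. After padding with an identity block, $Z$ changes in $O(1)$ rows and columns. Woodbury's formula therefore updates $Z^{-1}$ in $O(g^2)$ operations. Then \eqref{eq:W} gives $\xi_{K_2}$ and \eqref{eq:R} gives $\xi_{K_1}$, in $O(gh)$ operations. From these entries we obtain
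\begin{equation}\label{eq:alpha}
\alpha=e_0-(S-S_0)\xi,\qquad\text{which satisfies}\qquad \xi=S_0^{-1}\alpha .
\end{equation}
The vector $\alpha$ has $O(h)$ nonzeros, so any entry of $\xi$ costs $O(h)$ operations.

At the end of a subphase, compute $(S_1^{-1})_{K_2\cdot}$ by \eqref{eq:R}, then $(S^{-1})_{K_2\cdot}$ by \eqref{eq:W}, and then $(S^{-1})_{K_1\cdot}$ by \eqref{eq:R}. This costs $O(\MM(g,h,n)+\MM(h,g,n))$. At the end of a phase, \eqref{eq:R} gives all of $S^{-1}$ at cost $O(\MM(n,h,n))$. So \eqref{eq:mm} bounds the amortized cost of a change.

\topic{Revealed rows and columns}
When a new row or column is revealed, we write it into $\bar A$ in all three of $S_0$, $S_1$ and $S$. They remain of the form \eqref{eq:sys}, and so remain nonsingular. All three undergo the same perturbation of rank at most two, so their differences do not change.

Woodbury's formula updates $S_0^{-1}$ in $O(n^2)$ operations. By \eqref{eq:R}, we can multiply the old $S_1^{-1}$ by a vector on either side in $O(n^2)$ operations. This gives the low-rank correction to $S_1^{-1}$, which we apply to its stored entries. Finally, we recompute $Z^{-1}$ in $O(g^3)=O(n^2)$ operations, and then $\alpha$.

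\topic{Proof of part (a)}
Keep $y$ explicitly. In each iteration, compute $z$ from \eqref{eq:alpha} in $O(nh)=O(n^{1.53})$ operations. There are $O(nL)$ iterations and changes, and $T'$ revelations. \QED

\subsection{An Implicit Iterate}
We turn to part (b). A new \emph{epoch} starts with each phase and after each revelation. At that moment we compute $y$ explicitly from the representation of the previous epoch, and form
\[
G=D^{-1}\bigl[\,\text{the $n$ rows of $S_0^{-1}$ that correspond to $z$}\ \big|\ y\,\bigr].
\]
A coordinate $i$ becomes \emph{touched} when $d_i$ is reassigned during the epoch. For each of the at most $h$ touched coordinates we store $y_i$ explicitly. We also know $z_i$, because its index belongs to $K_1\cup K_2$.

For untouched coordinates, we have $z_i/d_i=(G\alpha)_i$, where $\alpha$ is padded with a zero. We maintain a vector $\beta$ such that $y_i/d_i=(G\beta)_i$ for these coordinates. Initially $\beta$ selects the last column of $G$, and a step sets $\beta\leftarrow\beta+\theta(\alpha-\beta)$. Thus $\beta$ has $O(h)$ nonzeros, and a step costs $O(h)$ once $\theta$ is known. We keep all vectors $\beta$ of the current epoch.

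Fix a balanced binary tree whose leaves are the coordinates. Let $\Pi$ be a matrix of independent random signs with $n$ columns and $k_0=O(\log(nL))$ rows. At each node store $\Pi_{\cdot X}G_{X\cdot}$, where $X$ is the set of untouched leaves below the node. Starting an epoch costs $\tO(n^2)$, and removing a newly touched leaf costs $\tO(n)$.

Let $\gamma$ have $O(h)$ nonzeros, and let $v$ be the untouched part of $G\gamma$. At any node we can compute $\|\Pi_{\cdot X}v_X\|^2/k_0$ in $\tO(h)$ operations. We call its square root the \emph{estimate} of the node; the algorithm only compares squares. For a fixed $v$, the estimate is within a factor $2$ of $\|v_X\|$, except with probability $e^{-\Omega(k_0)}$ \cite{Ach}. For now, assume that all estimates are this accurate.

\topic{Computing $\theta$}
Take $\gamma=\alpha-\beta$, so that $v$ is the untouched part of $p$. We need
\[
\mu=\max\{1/8,\|p\|_\infty\}=1/(8\theta).
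\]
Let $c$ be the maximum of $1/8$ and the values $|p_i|$ at touched coordinates. Starting from the root, repeatedly take the pending node with the largest estimate, and stop if there is none or if its estimate is below $c/2$. At an inner node, make its children pending. At a leaf $i$, evaluate $v_i$ exactly and set $c\leftarrow\max\{c,|v_i|\}$.

While $c<\mu$, some pending node contains a leaf with $|v_i|=\mu$, and that node has estimate at least $\mu/2$. Hence the search ends with $c=\mu$, and every processed node has estimate at least $\mu/2$. Such a node has $\|v_X\|\ge\mu/4$. Each level of the tree contains at most $16\|p\|^2/\mu^2=O(\lambda^2)$ of them. So we find $\theta$ exactly in $\tO(h(1+\lambda^2))$ operations.

\topic{Choosing $J$}
Put $\eta=1/(64\lceil\log_2 4n\rceil)$. To list all $i$ with $|v_i|\ge\eta$, descend through the nodes with estimate at least $\eta/2$ and evaluate the leaves exactly. By the same count, this costs
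\begin{equation}\label{eq:list}
\tO\bigl(h\min\{n,\,1+\|v\|^2\}\bigr).
\end{equation}
Number the iterations of an epoch $k=0,1,\dots$, where $k\le h\le 2n$. Let $y^k$ be the iterate after step $k$. At $k=0$ we \emph{examine} all coordinates, at cost $O(nh)$. At $k>0$ we examine all touched coordinates. In addition, for each $\ell$ such that $2^\ell$ divides $k$, we list and examine the untouched $i$ with
\[
|y_i^k-y_i^{k-2^\ell}|\ge\eta d_i ,
\]
taking for $\gamma$ the difference of two stored vectors $\beta$. The set $J$ consists of the examined indices with $|r_i|\ge1/32$. We determine all of $J$ before making its rescalings, so it does no harm if the epoch ends among them.

This choice of $J$ is valid. Suppose that $i$ is not examined at step $k$, and that it was last examined at step $a<k$. It is untouched, so $|r_i|<1/32$ held at step $a$. The interval $[a,k]$ splits into at most $2\lceil\log_24n\rceil$ aligned dyadic intervals. Across each of them $r_i$ moved by less than $\eta$, since otherwise $i$ would have been examined at its right endpoint. Hence $|r_i|<1/16$ at step $k$.

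For a window of $2^\ell$ steps, the Cauchy--Schwarz inequality gives $\|v\|^2\le2^\ell\sum\lambda^2$, with the sum taken over the window. For fixed $\ell$ the windows are disjoint, and over the whole run $\sum\lambda^2=O(nL)$. If $2^\ell\le\sqrt n$, the costs \eqref{eq:list} therefore add up to $\tO(h\sqrt n\cdot nL)$. If $2^\ell>\sqrt n$, there are $O(\sqrt n\,L)$ windows, and each costs $\tO(hn)$. This gives the same total.

\topic{Proof of part (b)}
There are $O(1+nL/h+T')$ epochs, and each has overhead $\tO(n^2)$. The total cost is
\[
\tO\bigl(nL\,(n^{1.41}+h\sqrt n+n^2/h)+n^2T'\bigr)=\tO(n^{2.41}L+n^2T').
\]
It remains to justify the estimates. Fix any randomness of the party that chooses the updates. Consider the ideal run, in which $\theta$ and all lists are computed exactly. This run does not depend on $\Pi$, and it involves only $\tO(n^2L)$ pairs of a vector $v$ and a node. By a union bound, all their estimates are accurate with high probability. On that event every search returns the exact answer, so by induction the actual run coincides with the ideal one. \QED

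\section{Missing Proofs}

We use the following consequence of the power series of the logarithm:
\begin{equation}\label{eq:log}
\ln(1+r)\ge r-\frac{r^2}{2(1-|r|)}\ge r-\tfrac23r^2\qquad\text{for }|r|\le\tfrac14 .
\end{equation}
In particular, $\varepsilon(r)\ge r^2/3$ in this range.

\subsection{Proof of Lemma~\ref{lm:support}}
We have $\Lambda^{-1}\|x\|^2+\Lambda\|Ax\|^2=x^Ts\le2n$, which gives the first two bounds. Since $A\bar x=0$,
\[
\bar x_js_j\le\bar x^Ts=\Lambda^{-1}\bar x^Tx\le\|\bar x\|\sqrt{2n/\Lambda}.
\]
Together with $x_j\ge1/(2s_j)$, this gives the third bound.

Now let $\Lambda=32n\Gamma^2$. For $j\in B(A)$, the last display applied to a certificate gives $s_j\le1/4$. For $j\notin B(A)$, a certificate gives $x_j\le\bar u^TAx\le\Gamma\sqrt{2n/\Lambda}=1/4$. The remaining bounds follow from $x_js_j\ge1/2$. \QED

\subsection{Proof of Lemma~\ref{lm:bp}}
A step changes each $r_i$ by at most $1/8$, so afterwards $|r_i|<3/16$ and $y>0$. The rescalings restore $|r_i|<1/16$.

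For fixed $d$, the potential is a quadratic with Hessian $H+2D^{-2}$ and minimizer $z$. The step therefore lowers it by
\[
(\theta-\theta^2/2)\,(z-y)^T(H+2D^{-2})(z-y)\ \ge\ \theta\|p\|^2\ \ge\ \lambda^2 .
\]
By \eqref{eq:psi}, rescaling coordinate $i$ lowers it by $\varepsilon(r_i)\ge r_i^2/3\ge1/3072$. Moreover,
\[
\Psi_H\ge F_H(y)\ge\sum_i\Bigl(\frac{y_i^2}{2U}-\ln y_i\Bigr)\ge-\frac n2\ln U .
\]
Hence the procedure terminates.

If $\theta<1$, then some $r_i$ changes by exactly $1/8$. It then has $|r_i|>1/16$, so $J\ne\varnothing$. On return we therefore have $\theta=1$ and $y=z$. Equation \eqref{eq:z} now reads $(Hy)_i=(1-2r_i)/d_i$. Thus $y_i(Hy)_i=(1+r_i)(1-2r_i)$, which lies between $119/128$ and $135/128$. \QED

\subsection{Proof of Lemmas~\ref{lm:relax} and~\ref{lm:restrict}}
Deleting a row lowers $M$ in the positive semidefinite order, and inserting a row lowers $M^{-1}$. This settles the row updates.

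For an update of column $j$, let $y^\circ$ be $y$ with its $j$th coordinate set to zero. We claim that
\begin{equation}\label{eq:circ}
y^{\circ T}H'y^\circ\le y^THy .
\end{equation}
The matrices $M$ and $M'$ agree outside row and column $j$. For an insertion, $M$ is block diagonal with $j$ as one block, which gives \eqref{eq:circ}. For a deletion, $M'$ is block diagonal in this way, and so
\[
y^{\circ T}M'^{-1}y^\circ=\max_{x:\,x_j=0}\bigl(2y^Tx-x^TMx\bigr)\le y^TM^{-1}y .
\]
Now $y'=y^\circ+e_j/U$ and $H'\preceq UI$. By \eqref{eq:circ} and the triangle inequality in the norm of $H'$, the quadratic part of $F$ rises by at most $\sqrt{2n/U}+1/(2U)\le1$. Also $y_j\le\sqrt{2nU}\le U$, so $-\ln y_j$ rises by at most $2\ln U$. \QED

\subsection{Proof of Theorems~\ref{thm:primal} and~\ref{thm:dual}}
By Lemma~\ref{lm:bp}, each call of BP returns a balanced pair. It is $(y,Hy)$ in the primal case and $(Hy,y)$ in the dual case. Since $|y_j/d_j-1|<1/16$, Lemma~\ref{lm:support} shows that the reported support is correct. We also have $y^THy\le2n$, so Lemmas~\ref{lm:relax} and~\ref{lm:restrict} apply to the next update.

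Initially $\Psi\le1+n\ln U$. A reset replaces $\varepsilon(r_j)\ge0$ by zero. Hence the at most $n$ column updates raise $\Psi$ by at most $n(1+2\ln U)$ in total, and row updates do not raise it. Since $\Psi\ge-\frac n2\ln U$, all decreases together amount to $O(nL)$. By Lemma~\ref{lm:bp}, this bounds the number of rescalings and $\sum\lambda^2$. Only $T+1\le2n+1$ iterations have $J=\varnothing$.

An update changes $M$, and hence $M^{-1}$, by a matrix of rank at most two. A rescaling changes $H+2D^{-2}$ by a matrix of rank one. With Woodbury's formula, each update, rescaling and iteration costs $O(n^2)$ operations. \QED

\subsection{Proof of Theorem~\ref{thm:pd}}
If $y$ minimizes $F_H$, then $Hy=(1/y_i)_i$ minimizes $F_{H^{-1}}$. It follows that $\Phi(H)+\Phi(H^{-1})=n$.

Call a pair $x,s>0$ with $s=Mx$ \emph{centered} if $\sum_i(x_is_i-1)^2\le1/4$. A centered pair is balanced, and it satisfies
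\[
\bigl(F_M(x)-\Phi(M)\bigr)+\bigl(F_{M^{-1}}(s)-\Phi(M^{-1})\bigr)=\sum_i\bigl(x_is_i-1-\ln(x_is_i)\bigr)\le\tfrac14 .
\]
We keep a centered pair. After a relaxing update take $(H,y)=(M_t,x)$, and after a restricting one take $(H,y)=(M_t^{-1},s)$. Reset $y_j=1/U$ if column $j$ was updated. By Lemmas~\ref{lm:relax} and~\ref{lm:restrict},
\[
F_H(y)-\Phi(H)\le|\Phi(M_t)-\Phi(M_{t-1})|+O(L),
\]
with $1/4$ in place of $O(L)$ for a row update. For the initial instance we start at $y=\1/U$, where the gap is $O(nL)$.

To recenter, repeat the following step. Choose $d$ with $y_i/d_i\in[3/4,5/4]$, and solve
\[
(H+2D^{-2})z=(1/y_i)_i+2D^{-2}y .
\]
Put $p_i=z_i/y_i-1$ and $c_i=2y_i^2/d_i^2\in[1,4]$. Then $y_i(Hz)_i=1-c_ip_i$.

If $\|p\|\le1/8$, the vector with entries $z_i(Hz)_i-1=(1-c_i)p_i-c_ip_i^2$ has norm at most $3/8+1/16$. So $z$ and $Hz$ form a centered pair, and we stop.

Otherwise, move to $y+\theta(z-y)$ with $\theta=1/(64\|p\|^2)<1$. Note that $\|\theta p\|<1/8$. By convexity, the quadratic part of $F_H$ changes by at most
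\[
\theta(Hz)^T(z-y)\le\theta\sum_ip_i-\theta\|p\|^2 .
\]
By \eqref{eq:log}, the logarithmic part changes by at most $-\theta\sum_ip_i+\frac23\theta\|p\|^2$. So $F_H$ falls by at least $1/192$.

It remains to perform each step in $O(n^2)$ amortized operations, which we do by standard lazy inversion (cf.\ \cite{Vai}). For the analysis, put $\zeta=\ln y$ on the primal side and $\zeta=-\ln y$ on the dual side. A step moves $\zeta$ by $O(1)$ in Euclidean norm. So does a change of side, because the pair is centered. A reset moves one coordinate.

After every $k=\lceil n^{0.4}\rceil$ steps or updates, set $\bar d=e^\zeta$, which is $y$ or its coordinatewise reciprocal. Then compute
\[
M^{-1},\qquad (M+2\bar D^{-2})^{-1},\qquad (M^{-1}+2\bar D^2)^{-1}.
\]
As $\omega<2.4$, this costs $O(n^2)$ amortized. In between, adjust these matrices for each update in $O(n^2)$ operations. Use $d_i=\bar d_i$ on the primal side and $d_i=1/\bar d_i$ on the dual side whenever this is admissible, and use $d_i=y_i$ otherwise. There are $O(k^2)$ exceptional coordinates. Woodbury's formula therefore solves the system in $O(n^2+(k^2)^{2.4})=O(n^2)$ operations. \QED

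\subsection{Proof of Theorem~\ref{thm:lex}}
Introduce each objective as a new variable, shifted by a known integer of size $\mathrm{poly}(n,\Delta)$ so that it is nonnegative on $\mathcal P$. List these variables first. This at most doubles $n$ and raises $\Delta$ to $\mathrm{poly}(n,\Delta)$. It therefore suffices to find the lexicographically smallest point $v^*$ of $\mathcal P$. This point is a vertex, so its coordinates lie in $[0,\Delta]$ and have denominators at most $\Delta$.

\topic{The algorithm}
We use $N=3n$ rows and columns, padding with zeros. Put $\Gamma=20n\Delta$, $\Lambda=\Gamma^8$ and $U=2\Lambda\Gamma^4$. The variables are $x_0$, $x_1,\dots,x_n$, and slacks $x_{n+1},\dots,x_{2n}$. Run the dual algorithm, starting with the rows $\hat A(x_1,\dots,x_n)^T-bx_0=0$.

Stage $k=1,\dots,n$ begins by inserting the row
\[
x_k+\Gamma x_{n+k}-\tau x_0=0,\qquad\text{with }\tau=\Delta .
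\]
Each time BP returns, read $\gamma=\Gamma x_{n+k}/x_0$ from the balanced pair $(x,s)$, and proceed as follows.
\begin{itemize}
\item If $\gamma>\Gamma^{-4}$, \emph{slide}: lower $\tau$ by $\gamma/2$, raise $y_0$ as described below, and run BP.
\item If $\gamma\le\Gamma^{-4}$, recover $v_k^*$ from $\tau$, insert the row $x_k-v_k^*x_0=0$, run BP, and end the stage. The sliding row stays in the matrix, frozen.
\end{itemize}
All entries of $A$ are at most $\Gamma$ in absolute value, so $\|A\|\le\Gamma^2$. Hence the eigenvalues of $H$ lie in $[U^{-1},U]$.

\topic{Correctness}
We show by induction that $\tau\ge v_k^*$ throughout stage $k$. Given this, $(1,v^*)$ extends to a nonnegative null vector $\bar x$ with $\|\bar x\|\le\Gamma$ and $\bar x_{n+k}=(\tau-v_k^*)/\Gamma$. Put $\tilde x=x/x_0$. From \eqref{eq:bal} in dimension $N$, and $4N\le\Gamma$, we obtain
\begin{equation}\label{eq:lex}
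\|A\tilde x\|\le\frac{4N\Gamma}{\Lambda}\le\Gamma^{-6},\qquad
\gamma\ge\frac{\Gamma\bar x_{n+k}}{4N\Gamma}\ge\frac{\tau-v_k^*}{\Gamma^2}.
\end{equation}

The number $v_k^*$ is the minimum of $v_k$ over $\mathcal P$ subject to $v_i=v_i^*$ for $i<k$. This program has a basic optimal dual solution with entries at most $\Delta$, and hence with norm at most $\Gamma$. Applying it to the nonnegative vector $\tilde x$ and using \eqref{eq:lex} gives $\tilde x_k\ge v_k^*-\Gamma^{-5}$. The residual of the sliding row is at most $\Gamma^{-6}$, so
\[
\gamma\le\tau-v_k^*+2\Gamma^{-5}\le2\Delta .
\]
If $\gamma>\Gamma^{-4}$, it follows that $\tau-v_k^*\ge\gamma/2$, and the slide preserves the invariant.

If $\gamma\le\Gamma^{-4}$, then \eqref{eq:lex} gives $0\le\tau-v_k^*\le\Gamma^{-2}<1/(2\Delta^2)$. So $v_k^*$ is the only fraction with denominator at most $\Delta$ that is this close to $\tau$. Continued fractions find it in $O(\log\Gamma)$ operations, with the partial quotients computed by doubling and bisection.

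\topic{Number of slides}
We have
\[
y^TM^{-1}y=\min_u\bigl\{\Lambda\|y-A^Tu\|^2+\Lambda^{-1}\|u\|^2\bigr\},
\]
and when BP returns $y=s$, the minimum is attained at $u=\Lambda Ax$. Let $u_*$ be the entry of $u$ for the sliding row, and put $j=n+k$. Column $j$ has a single nonzero, so $s_j=x_j/\Lambda+\Gamma u_*$. By \eqref{eq:bal}, $x_j^2/\Lambda\le2N(\gamma/\Gamma)^2\le0.1$. Therefore
\[
\Gamma u_*x_j=x_js_j-x_j^2/\Lambda\ge0.8 .
\]
Lowering $\tau$ by $\gamma/2$ raises $(A^Tu)_0$ by $\gamma u_*/2$ and leaves the other entries of $A^Tu$ unchanged. In a slide, we raise $y_0$ by the same amount and set $d_0=y_0$. The same $u$ shows that the quadratic part of $\Psi$ does not increase. The relative increase of $y_0$ is
\[
\frac{\Gamma u_*x_j}{2x_0s_0}\ge\frac{0.8}{2.2}>\frac13 .
\]
So a slide lowers $\Psi$ by at least $\ln(4/3)$.

Row insertions do not raise $\Psi$, and its total range is $O(n\log\Gamma)$. Hence the numbers of slides, iterations and rescalings, and the sum of all $\lambda^2$, are $O(n\log\Gamma)$.

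\topic{Cost}
We use the implementation of Appendix~\ref{app:fast}. A new row has at most three nonzeros, so inserting it takes $O(1)$ changes. A slide reads $x_0$, $x_j$ and $u_*$ from $\xi$, where $u=\Lambda w_3$. It then makes two changes and touches one coordinate. No dense row is revealed, so the total cost is $\tO(n^{2.41}\log\Gamma)$ with high probability. \QED

\end{document}
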